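# Sharp Hölder Thresholds for the Convergence of Inexact Alternate Minimization in Generically Tilted Problems with ℓ₀ Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternate minimization scheme that takes an Armijo gradient step in a block $x\in\mathbb R^n$ and minimizes exactly, without proximal terms, in an $\ell_0$-penalized block $y\in\mathbb R^m$. Lapucci and Sortino proved that its cluster points are first-order stationary. We show that, after almost every linear perturbation of the objective, every bounded run converges and identifies its support in finite time. The smooth part of the objective need only be $C^1$, with an $x$-gradient that is locally $\nu$-Hölder in $x$ for some $\nu>1-2/(n+1)$. For the convergence of the $x$ block alone, $\nu>1-2/n$ suffices. Below either threshold, we construct problems that have a nonconvergent run for every perturbation in a cube. No convexity, Lipschitz gradient or Kurdyka–Łojasiewicz property is assumed. The analysis rests on a link with planar Kakeya sets, and it also yields a smoothed iteration bound.

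**Keywords** Sparse optimization · Block coordinate descent · Global convergence · Hölder gradient · Kakeya sets

**Mathematics Subject Classification (2020)** 90C26 · 90C30 · 90C31

## 1 Introduction

This paper concerns the family of problems

$$\min_{x\in\mathbb R^n,\;y\in\mathbb R^m}\;F_p(x,y):=f(x,y)-a^\top x-b^\top y+\eta\|y\|_0, \tag{1}$$

where $f$ is continuously differentiable and possibly nonconvex, $\eta>0$, and $\|y\|_0$ counts the nonzero entries of $y$. We call $p=(a,b)$ the *tilt*. Problems with $p=0$ arise in sparse regression and as subproblems of Penalty Decomposition methods [1]. If $f$ contains a ridge term, tilting amounts to moving the center of that term.

Lapucci and Sortino [2] analyzed an inexact Alternate Minimization (AM) method for these problems. They proved that, for coercive $C^1$ data, cluster points exist and satisfy first-order conditions. Their result needs neither proximal terms nor Lipschitz gradients, but it does not say whether the iterates converge or whether the support settles.

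Convergence of a whole sequence is usually derived from the Kurdyka–Łojasiewicz (KL) property. This is the route taken for line search methods [3], for proximal alternating schemes [4], for semialgebraic min-min problems [5], and recently for upper-$C^2$ functions, which include value functions of smooth problems [6]. A second route is genericity. By Sard's theorem, almost every tilt of a $C^2$ function has isolated critical points. Generic nondegeneracy results also exist for convex and lower-$C^2$ functions [7] and for semialgebraic functions [8], with algorithmic consequences in [9]. These results rely on a KL inequality, on tame geometry, or on at least one-sided second-order regularity. None of these is available in the setting of [2].

We determine how much regularity the second route needs. Suppose that $\nabla_xf$ is $\nu$-Hölder in $x$, uniformly on bounded sets, with $0<\nu\le1$. We prove the following.

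- If $\nu>1-2/n$, then for every $b$ and almost every $a$, the sequence $\{x^k\}$ converges in every bounded run.
- If $\nu>1-2/(n+1)$, then for almost every $(a,b)$, every bounded run $\{(x^k,y^k)\}$ converges and its support is eventually constant. For $n=1$ this holds for every $C^1$ function.
- Each statement is false for every positive exponent below its threshold.

The thresholds do not depend on $m$, and nothing beyond $C^1$ is required in $y$. We also show that the expected number of iterations with residual above $\tau$, under a random tilt, is $O(\log(1/\tau))$ for $\nu=1$ and $O(\tau^{-n(1-\nu)/\nu})$ for $\nu<1$. This bound concerns runs in a fixed bounded set, and its constant depends on $n$. To our knowledge, the two thresholds and the use of Kakeya sets in this context are new.

Section 2 states the algorithm, and Section 3 contains the convergence analysis. Section 4 discusses two applications. Section 5 proves that the thresholds are sharp, and Section 6 concludes.

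## 2 Inexact Alternate Minimization

Write $f_p(x,y)=f(x,y)-a^\top x-b^\top y$ and $F=F_0$, and let

$$Y_b(x)=\arg\min_y\,\{F(x,y)-b^\top y\}.$$

We denote the corresponding minimum value by $\varphi_b(x)$. The method of [2], applied to (1), is the following.

**Algorithm 1** (Inexact Alternate Minimization)

Input: $x^0\in\mathbb R^n$, $y^0\in\mathbb R^m$, $\beta,\gamma\in(0,1)$. For $k=0,1,\dots$:

1. Set $g^k=\nabla_xf_p(x^k,y^k)$.
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
$$f_p(x^k-\alpha g^k,y^k)\le f_p(x^k,y^k)-\gamma\alpha\|g^k\|^2 .$$
3. Set $x^{k+1}=x^k-\alpha_kg^k$.
4. Choose $y^{k+1}\in Y_b(x^{k+1})$.

A *run* is any sequence generated in this way, with any starting point and any choices in step 4. Every run satisfies

$$F_p(x^{k+1},y^{k+1})\le F_p(x^k,y^k)-\gamma\alpha_k\|g^k\|^2. \tag{2}$$

If $f_p$ is coercive, as assumed in [2], then step 4 is well defined and all runs are bounded. This holds for every $p$ when $f$ grows superlinearly.

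**Remark 1.** For the proximal method of [4], the KL property gives convergence of both blocks. This is not so for Algorithm 1, because (2) does not control $y^{k+1}-y^k$. For example, let $f(x,y)=x^2+(y-1)^2$, $\eta=1$ and $p=0$. Then $Y_0(x)=\{0,1\}$, and a run may alternate between these two values forever. Some tilts must therefore be excluded, even for strongly convex quadratics.

## 3 Convergence Analysis

We use the following set of stationary points:

$$\Sigma_p=\{(x,y): \nabla_xf(x,y)=a,\ y\in Y_b(x)\}.$$

At such a point $\partial f_p/\partial y_i=0$ whenever $y_i\neq0$, since small changes of $y_i$ leave $\|y\|_0$ unchanged. Thus the points of $\Sigma_p$ satisfy the first-order conditions of [2].

For $R>0$, let $K_R=\{(x,y):\|x\|\le R,\ \|y\|\le R\}$ and $G_R=\max_{K_R}\|\nabla_xf\|$. Define

$$\omega_R(r)=\sup\{\|\nabla_xf(x,y)-\nabla_xf(x',y)\| : (x,y),(x',y)\in K_R,\ \|x-x'\|\le r\}.$$

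This function is nondecreasing and subadditive, and it tends to $0$ as $r\downarrow0$. We consider two conditions on it.

**Assumption 1.** For every $R$, $\ \omega_R(r)^n\,r^{2-n}\log(1/r)\to0$ as $r\downarrow0$.

**Assumption 2.** For every $R$, $\ \omega_R(r)^{n+1}\,r^{1-n}\to0$ as $r\downarrow0$.

If $\omega_R(r)=O(r^\nu)$ for every $R$, then Assumption 1 holds for $\nu>1-2/n$ and Assumption 2 holds for $\nu>1-2/(n+1)$. Assumption 2 gives $\omega_R(r)^nr^{2-n}=o(r^{2/(n+1)})$, so it implies Assumption 1. Both hold automatically when $n=1$.

We write $|S|$ for the Lebesgue measure of a set $S$, and we collect the stationary points of all tilts in

$$\Gamma_R=\{(x,y,a,b):(x,y)\in K_R\cap\Sigma_{(a,b)}\}.$$

**Lemma 1.** *The set $\Gamma_R$ is closed, and $(x,y,a,b)\mapsto F(x,y)$ is continuous on it.*

*Proof.* Let $(x_j,y_j,a_j,b_j)\in\Gamma_R$ converge to $(x,y,a,b)$. Then $\nabla_xf(x,y)=a$. For every $y'$,

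$$F(x_j,y_j)-b_j^\top y_j\le F(x_j,y')-b_j^\top y'.$$

The right-hand side converges to $F(x,y')-b^\top y'$, and $F$ is lower semicontinuous. Hence $y\in Y_b(x)$. Taking $y'=y$ gives $\limsup_j F(x_j,y_j)\le F(x,y)$, which proves continuity. □

The next lemma is a slight strengthening of [2, Proposition 1].

**Lemma 2.** *In a bounded run, $g^k\to0$. Every cluster point belongs to $\Sigma_p$ and has objective value $\lim_kF_p(x^k,y^k)$. The cluster set of $\{x^k\}$ is connected.*

*Proof.* Choose $R$ so that $K_R$ contains the run and all its trial points. By the mean value theorem, the Armijo test is passed whenever

$$\omega_R(\alpha\|g^k\|)\le(1-\gamma)\|g^k\|. \tag{3}$$

Hence, for each $\tau>0$, the steps $\alpha_k$ are bounded away from zero on the iterations with $\|g^k\|\ge\tau$. Since $F_p$ is bounded on $K_R$, (2) shows that there are finitely many such iterations. Thus $g^k\to0$.

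For $k\ge1$ we have $(x^k,y^k,a+g^k,b)\in\Gamma_R$, so Lemma 1 gives the claims about cluster points. Finally, $\|x^{k+1}-x^k\|\le\|g^k\|\to0$. A bounded sequence with vanishing increments has a connected cluster set, by Ostrowski's theorem [10]. □

We now cover $\Gamma_R$ by few sets on which the data vary little. The construction is a version, at a fixed scale, of Minty's parametrization of monotone operators [11].

**Lemma 3.** *Let $0<r\le1$ and $\varepsilon\ge\max\{\omega_R(r),r\}$. Then $\Gamma_R$ is the union of at most $Cr^{-n}$ closed sets, called cells, where $C$ depends only on $n$, $R$ and $G_R$. Any two points $(x,y,a,b)$ and $(x',y',a',b')$ of a cell satisfy*

$$(b-b')^\top(y-y')\ge-3\varepsilon r. \tag{4}$$

*If moreover $b=b'$, then*

$$\|x-x'\|\le2r,\qquad\|a-a'\|\le9\varepsilon,\qquad|\varphi_b(x')-\varphi_b(x)-a^\top(x'-x)|\le23\,\varepsilon r. \tag{5}$$

*Whether a point of $\Gamma_R$ belongs to a given cell depends only on $(x,a)$.*

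*Proof.* Tile $\mathbb R^n$ by closed cubes of diameter $\varepsilon$. A cell is the set of points of $\Gamma_R$ for which

$$w=\frac{4\varepsilon}{r}\,x-a$$

lies in a given cube. Since $\|w\|/\varepsilon\le(4R+G_R)/r$, at most $Cr^{-n}$ cells are nonempty.

Take two points of a cell and put $t=\|x-x'\|$. Subadditivity gives $\omega_R(s)\le\varepsilon(1+s/r)$, so

$$\int_0^t\omega_R(s)\,ds\le E:=\varepsilon(r+t^2/r).$$

It follows that $F(x',y)\le F(x,y)+a^\top(x'-x)+E$. Using $y$ as a competitor in the definition of $\varphi_{b'}(x')$, we get

$$\varphi_{b'}(x')\le\varphi_b(x)+(b-b')^\top y+a^\top(x'-x)+E. \tag{6}$$

Add (6) to the same inequality with the two points exchanged. Since $a-a'=(4\varepsilon/r)(x-x')-(w-w')$ and $\|w-w'\|\le\varepsilon$, we obtain

$$(b-b')^\top(y-y')\ge(a-a')^\top(x-x')-2E\ge\varepsilon r\Big(2\frac{t^2}{r^2}-\frac tr-2\Big).$$

The last bracket is at least $-3$, which proves (4).

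If $b=b'$, the bracket is nonpositive. Hence $t\le2r$, and so $\|a-a'\|\le9\varepsilon$ and $E\le5\varepsilon r$. By (6) and its exchanged version,

$$(a'-a)^\top(x'-x)-E\le\varphi_b(x')-\varphi_b(x)-a^\top(x'-x)\le E,$$

which completes (5). □

A planar set containing segments with many different slopes cannot be too small. This is the planar Kakeya theorem of Davies [12]. We need Córdoba's quantitative form [13], and we recall his proof.

**Lemma 4.** *Let $I$ be a compact interval of positive length, let $S\subseteq[-G,G]$ be compact, and let $0<\delta\le1/2$. Suppose that, for each $s\in S$, the measurable set $E\subseteq\mathbb R^2$ contains a strip*

$$\{(t,u):t\in I,\ |u-v_s-st|\le\delta\}$$

*for some $v_s\in\mathbb R$. Then $|S|\le C\log(1/\delta)\,|E|$, where $C$ depends only on $I$ and $G$.*

*Proof.* We may assume $S\neq\emptyset$. Let $s_1<\dots<s_N$ be a maximal $\delta$-separated subset of $S$. Then $|S|\le2N\delta$ and $N\le1+2G/\delta$. The corresponding strips satisfy $|T_i|=2\delta|I|$ and, for $i\ne j$,

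$$|T_i\cap T_j|\le\frac{8\delta^2}{|s_i-s_j|}\le\frac{8\delta}{|i-j|}.$$

The Cauchy–Schwarz inequality for $\sum_i\mathbf 1_{T_i}$ gives

$$(2N\delta|I|)^2\le|E|\sum_{i,j}|T_i\cap T_j|\le|E|\,N\delta\,\big(2|I|+16(1+\log N)\big).$$

The claim follows. □

The next lemma rules out continua of stationary points with a common objective value. Each such continuum produces a segment in an auxiliary plane, and Lemma 3 confines these segments to a set of small area.

**Lemma 5.** *Under Assumption 1, there is a Borel set $\mathcal A\subseteq\mathbb R^n\times\mathbb R^m$ such that $\{a:(a,b)\in\mathcal A\}$ is null for every $b$ and the following holds. For all $p\notin\mathcal A$, $R>0$ and $v\in\mathbb R$, every connected subset of*

$$X(p,R,v)=\{x:\ (x,y)\in K_R\cap\Sigma_p\text{ and }F_p(x,y)=v\text{ for some }y\}$$

*has at most one point.*

*Proof.* Fix an integer $R$, an index $i$, and a compact interval $I$ with distinct rational endpoints. Let $\mathcal A(R,i,I)$ be the set of tilts $p$ such that, for some $v$, the projection of $X(p,R,v)$ on the $i$-th axis contains $I$. This set is closed, by Lemma 1 and the compactness of $K_R$. Let $\mathcal A$ be the union of these countably many sets.

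A connected set with two distinct points projects onto a nontrivial interval of some axis. It therefore suffices to show that, for fixed $b$, the compact set $A=\{a:(a,b)\in\mathcal A(R,i,I)\}$ is null. Assume $i=1$, and write $x=(x_1,\hat x)$ and $a=(a_1,\hat a)$.

Apply Lemma 3 with $r$ small and $\varepsilon=\max\{\omega_R(r),r\}$. In each cell $Q$ that contains a point with last component $b$, choose one such point $(x^Q,y^Q,a^Q,b)$. Given $\hat a\in\mathbb R^{n-1}$, define

$$\ell_Q(t)=\varphi_b(x^Q)-\hat a^\top\hat x^Q+a_1^Q(t-x_1^Q).$$

Let $E(\hat a)$ be the union of the parallelograms

$$\{(t,u):|t-x_1^Q|\le2r,\ |u-\ell_Q(t)|\le42\,\varepsilon r\}$$

over the cells with $\|\hat a-\hat a^Q\|\le9\varepsilon$. Each parallelogram has area $336\,\varepsilon r^2$.

Suppose that $(a_1,\hat a)\in A$, with associated value $v$. For each $t\in I$ there is $(x,y,a,b)\in\Gamma_R$ with $x_1=t$ and $\varphi_b(x)-a^\top x=v$. Let $Q$ be a cell containing this point. Then

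$$v+a_1t-\ell_Q(t)=\big[\varphi_b(x)-\varphi_b(x^Q)-(a^Q)^\top(x-x^Q)\big]+(\hat a^Q-\hat a)^\top(\hat x-\hat x^Q).$$

By (5), the right-hand side is at most $41\,\varepsilon r$ in absolute value. Also by (5), $|t-x_1^Q|\le2r$ and $\|\hat a-\hat a^Q\|\le9\varepsilon$. Hence $E(\hat a)$ contains the strip

$$\{(t,u):t\in I,\ |u-v-a_1t|\le\varepsilon r\}.$$

Lemma 4, with $\delta=\varepsilon r\ge r^2$, now yields

$$|\{a_1:(a_1,\hat a)\in A\}|\le C\log(1/r)\,\varepsilon r^2\;\#\{Q:\|\hat a-\hat a^Q\|\le9\varepsilon\}.$$

Integrating over $\hat a$ (no integration is needed if $n=1$), we get

$$|A|\le C'\log(1/r)\,\varepsilon r^2\,\varepsilon^{n-1}r^{-n}=C'\varepsilon^nr^{2-n}\log(1/r),$$

with $C'$ independent of $r$. By Assumption 1, the right-hand side tends to $0$ as $r\downarrow0$. □

To control $y$ we use the approximate monotonicity (4), in the spirit of the isolation lemma of [14].

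**Lemma 6.** *Under Assumption 2, for almost every $p$, no two distinct points of $\Sigma_p$ have the same $x$ component.*

*Proof.* Fix an integer $R$, an index $i$ and a rational $\kappa>0$. Let $\mathcal B$ be the set of $(a,b)$ with $\|b\|_\infty\le R$ for which $\Gamma_R$ contains two points $(x,y,a,b)$ and $(x,\tilde y,a,b)$ with $\tilde y_i\ge y_i+\kappa$. It suffices to prove that $\mathcal B$ is null.

Apply Lemma 3 with $\varepsilon=\max\{\omega_R(r),r\}$. The two points share $(x,a)$, so they lie in a common cell. Thus $\mathcal B=\bigcup_Q\mathcal B_Q$, where the compact set $\mathcal B_Q$ is defined like $\mathcal B$, with $Q$ in place of $\Gamma_R$. Let $B_Q$ be the projection of $\mathcal B_Q$ on the $b$ variables.

Suppose that $b^1,\dots,b^N\in B_Q$ lie on a line parallel to the $i$-th axis and satisfy $b_i^{j+1}-b_i^j\ge6\varepsilon r/\kappa$. Let $y^j,\tilde y^j$ be the associated vectors. By (4),

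$$(b_i^{j+1}-b_i^j)(y_i^{j+1}-\tilde y_i^j)\ge-3\varepsilon r.$$

Therefore $y_i^{j+1}\ge\tilde y_i^j-\kappa/2\ge y_i^j+\kappa/2$, and so $N\le1+4R/\kappa$. Each such line thus meets $B_Q$ in a set of length at most $(1+4R/\kappa)\,12\varepsilon r/\kappa$. Fubini's theorem gives $|B_Q|\le C\varepsilon r$.

By (5), each section of $\mathcal B_Q$ at fixed $b$ has diameter at most $9\varepsilon$. Summing over the cells, we obtain

$$|\mathcal B|\le C'r^{-n}\,\varepsilon^n\,\varepsilon r=C'\varepsilon^{n+1}r^{1-n},$$

with $C'$ independent of $r$. This tends to $0$ by Assumption 2. □

We are ready for the main result.

**Proposition 1.** *Let $f$ be continuously differentiable and let $\eta>0$.*

*(i) Under Assumption 1, for every $b$ and almost every $a$, the sequence $\{x^k\}$ converges in every bounded run of Algorithm 1.*

*(ii) Under Assumption 2, for almost every $p=(a,b)$, every bounded run converges to a point $(\bar x,\bar y)\in\Sigma_p$, and $\operatorname{supp}y^k=\operatorname{supp}\bar y$ for all large $k$.*

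*The exceptional sets do not depend on the starting point, on $\beta$ and $\gamma$, or on the choices made in step 4.*

*Proof.* (i) Let $p\notin\mathcal A$, and consider a run contained in $K_R$ with limit value $v$. By Lemma 2, the cluster set of $\{x^k\}$ is a nonempty connected subset of $X(p,R,v)$. By Lemma 5, it consists of a single point $\bar x$.

(ii) Assumption 1 also holds, and $\mathcal A$ is null by Fubini's theorem. Let $p$ lie outside $\mathcal A$ and outside the exceptional set of Lemma 6. Then $x^k\to\bar x$, and every cluster point of the run has the form $(\bar x,y)\in\Sigma_p$. By Lemma 6 there is only one such point, so $y^k\to\bar y$.

By Lemma 2, $F_p(x^k,y^k)\to F_p(\bar x,\bar y)$. Since $f_p$ is continuous and $\eta>0$, we have $\|y^k\|_0=\|\bar y\|_0$ for large $k$. Also $\operatorname{supp}y^k\supseteq\operatorname{supp}\bar y$ for large $k$. Hence the two supports eventually coincide. □

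The proof uses the algorithm only through Lemma 2. It therefore covers any other $x$-update for which the conclusions of that lemma hold.

The cells also give a smoothed complexity bound. We count near-critical values by covering, as in Yomdin's quantitative Sard theory [15]. Smoothed complexity in continuous optimization is also the subject of the recent paper [16].

**Proposition 2.** *Fix $b$ and $R$, and put $R'=R+G_R+1$. Suppose that $\omega_{R'}(r)\le Lr^\nu$ for all $r>0$, where $L\ge1$ and $0<\nu\le1$. For each $\tau\in(0,1/2]$ there is a Borel function $N_\tau$ with the following properties. If $\|a\|\le1$, every run contained in $K_R$ has at most $N_\tau(a)$ indices $k\ge1$ with $\|g^k\|>\tau$. Moreover,*

$$\int_{\|a\|\le1}N_\tau(a)\,da\le\begin{cases}C\log(1/\tau)&\text{if }\nu=1,\\ C\,\tau^{-n(1-\nu)/\nu}&\text{if }\nu<1,\end{cases}$$

*where $C$ depends only on $n,\nu,L,R,G_R,\beta,\gamma$.*

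*Proof.* Below, $c$ and $C$ denote positive constants with the stated dependence. Put $G=G_R+1$. Then $\|g^k\|\le G$, and all trial points lie in $K_{R'}$. Either $\alpha_k=1$, or $\alpha_k/\beta$ violates (3) with $R'$ in place of $R$. In both cases $\alpha_k\ge c\|g^k\|^{1/\nu-1}$. By (2),

$$F_p(x^k,y^k)-F_p(x^{k+1},y^{k+1})\ge c\|g^k\|^{1+1/\nu}. \tag{7}$$

For $j\ge1$, set $s=G2^{-j}$, $r=2^{-j/\nu}$ and $\varepsilon=L2^{-j}$. Take the cells of Lemma 3, and choose the vectors $a^Q$ as in the proof of Lemma 5. Assign each $k\ge1$ with $s<\|g^k\|\le2s$ to a cell containing $(x^k,y^k,a+g^k,b)$.

By (5), the values $F_p(x^k,y^k)=\varphi_b(x^k)-a^\top x^k$ at two indices assigned to the same cell differ by at most $23\varepsilon r+4sr\le Csr$. By (7), each of these iterations decreases the objective by at least $csr$. So each cell receives at most $C$ indices. Moreover, $Q$ receives none unless $\|a-a^Q\|\le9\varepsilon+2s$.

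The number of indices at level $j$ is therefore at most

$$C\,\#\{Q:\|a-a^Q\|\le9\varepsilon+2s\}.$$

This bound does not depend on the run, and its integral in $a$ is at most $Cr^{-n}s^n\le C\,2^{jn(1-\nu)/\nu}$. Let $N_\tau$ be the sum of these bounds over the levels with $G2^{1-j}>\tau$. Summing the integrals proves the claim. □

If $a$ is uniform in the ball of radius $\sigma\le1$ centered at the origin, the expectation of $N_\tau$ obeys the same bound with an extra factor of order $\sigma^{-n}$. Inequality (7) alone gives the usual worst-case bound $O(\tau^{-(1+\nu)/\nu})$. Proposition 2 improves its order exactly when $\nu>1-2/(n+1)$.

## 4 Applications

We return to the two settings considered in [2].

### 4.1 Inexact Penalty Decomposition

For an objective $h\in C^1$, a nonempty closed convex set $\mathcal X$ and a penalty parameter $\rho>0$, the subproblems of [1, 2] have the form (1) with

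$$f(x,y)=h(x)+\rho\big(\operatorname{dist}^2(x,\mathcal X)+\|x-y\|^2\big).$$

Here the equation $\nabla_xf(x,y)=a$ determines $y$ from $x$. The conclusion of Lemma 6 therefore holds for every tilt, and Assumption 1 suffices in the proof of Proposition 1(ii).

In particular, let $\nabla h$ be locally $\nu$-Hölder with $\nu>1-2/n$, and take $b=0$. For almost every $a$, every bounded inner run for the objective $h(x)-a^\top x$ converges and identifies its support. A single null set serves for any prescribed sequence of penalty parameters.

### 4.2 Sparse RBF Regression Problems

Let $x$ collect the centers of a radial basis function model, and let $y$ collect its weights. Sparse regression corresponds to

$$f(x,y)=\|\Phi(x)y-v\|^2+\mu(\|x\|^2+\|y\|^2),\qquad\Phi_{ij}(x)=\phi(\|u_i-x_j\|),$$

where $(u_i,v_i)$ are the data and $\mu>0$. Every $f_p$ is coercive, and the tilt moves the center of the ridge term to $p/(2\mu)$.

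Proposition 1(ii) applies to the Gaussian kernel. It also applies to the thin-plate spline $\phi(t)=t^2\log t$. The gradient of $u\mapsto\phi(\|u\|)$ is then $(2\log\|u\|+1)u$, which is not Lipschitz near the origin but is locally $\nu$-Hölder for every $\nu<1$. Hence Assumption 2 holds in every dimension. For both kernels, for every dataset and almost every ridge center, all runs converge and the set of active basis functions is eventually constant.

## 5 Sharpness of the Thresholds

Both counterexamples come from one construction. It follows the self-similar examples of Whitney [17] and Kaufman [18] on the failure of Sard's theorem, with an added concave piece at each scale to carry the iterates.

**Lemma 7.** *Let $q\ge2$, $0<\nu<(q-1)/(q+1)$ and $D>0$. There are $M\ge2$ and compactly supported $C^1$ functions $h,s:\mathbb R^q\to\mathbb R$ with $\nu$-Hölder gradients such that the following holds, with $r_l=M^{-l}$.*

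*For every $(a,c)\in[-1,1]^q\times[-1,1]$ there are closed balls $P_0,P_1,\dots$ of positive radius in the unit ball such that, with $H(u)=h(u)-a^\top u$:*

*(a) on $P_l$, the function $H$ is concave and $s-c$ equals a constant $(-1)^l\sigma_l$, where $r_l^{1+\nu}\le\sigma_l\le3r_l^{1+\nu}$;*

*(b) if $u\in P_l$ and $u'\in P_{l+1}$, then $\|u-u'\|\le2r_l$ and $H(u)-H(u')\ge Dr_l^{1+\nu}$;*

*(c) for every sequence with $l_0=0$ and $l_{k+1}\in\{l_k,l_k+1\}$, there are points $u^k\in P_{l_k}$ with $u^{k+1}=u^k-\nabla H(u^k)$ for all $k$.*

*Proof.* *Construction.* Cover $[-1,1]^{q+1}$ by $N=\lceil M^\nu\rceil^q\lceil M^{1+\nu}\rceil$ boxes

$$(d_i,e_i)+[-M^{-\nu},M^{-\nu}]^q\times[-M^{-1-\nu},M^{-1-\nu}].$$

Since $q\nu+1+\nu<q$, we have $N=o(M^q)$. Fix $M\ge2$ so large that the annulus $\{1/2<\|u\|<1\}$ contains $N$ disjoint closed balls $B(\zeta_i,1/M)$.

Put $\kappa=\sqrt q+1$ and $A=2D+6\kappa$. Choose smooth functions $\psi,\chi_0,\chi_1$, compactly supported in the open unit ball, such that

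- on $B(\zeta_i,1/M)$: $\ \psi(u)=d_i^\top(u-\zeta_i)$ and $\chi_0=\chi_1=e_i$;
- on $B(0,1/2)$: $\ \psi(u)=A-\kappa\|u\|^2$, $\chi_0=2$ and $\chi_1=-2$.

For a word $w=(i_0,\dots,i_{l-1})$ of length $l\ge0$, let $z_w=\sum_{j<l}r_j\zeta_{i_j}$. The balls $B(z_w,r_l)$ of a given level $l$ are disjoint, and each lies in the balls of its prefixes. Summing over the words of length $l$, define

$$h_l(u)=r_l^{1+\nu}\sum_w\psi\Big(\frac{u-z_w}{r_l}\Big),\qquad s_l(u)=r_l^{1+\nu}\sum_w\chi_{l\bmod2}\Big(\frac{u-z_w}{r_l}\Big).$$

Set $h=\sum_lh_l$ and $s=\sum_ls_l$. By disjointness, $|h_l|\le Cr_l^{1+\nu}$, $\|\nabla h_l\|\le Cr_l^\nu$ and $\|\nabla^2h_l\|\le Cr_l^{\nu-1}$. Hence $h$ is $C^1$, and

$$\|\nabla h(u)-\nabla h(u')\|\le2C\sum_l\min\{r_l^\nu,\ r_l^{\nu-1}\|u-u'\|\}\le C'\|u-u'\|^\nu .$$

The same argument applies to $s$.

*Choice of the balls.* Given $(a,c)$, repeated use of the covering produces indices $i_0,i_1,\dots$ such that the sums $a_l=\sum_{j<l}r_j^\nu d_{i_j}$ and $c_l=\sum_{j<l}r_j^{1+\nu}e_{i_j}$ satisfy

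$$\|a-a_l\|_\infty\le r_l^\nu,\qquad|c-c_l|\le r_l^{1+\nu}.$$

Let $z_l=z_{(i_0,\dots,i_{l-1})}$ and $P_l=B(z_l,r_l/2)$. Both $P_l$ and $P_{l+1}$ lie in $B(z_l,r_l)$. On that ball, $\sum_{j<l}h_j$ is affine with gradient $a_l$, and $\sum_{j<l}s_j=c_l$. The terms of level greater than $l$ vanish on $P_l$. Thus, for $u\in P_l$,

$$s(u)=c_l+2(-1)^lr_l^{1+\nu},$$

$$H(u)=v_l+(a_l-a)^\top(u-z_l)+Ar_l^{1+\nu}-\kappa r_l^{\nu-1}\|u-z_l\|^2, \tag{8}$$

where $v_l=\sum_{j<l}h_j(z_l)-a^\top z_l$. This proves (a).

*Proof of (b).* The distance bound holds because both points lie in $B(z_l,r_l)$. By (8), $|H-v_l-Ar_l^{1+\nu}|\le\kappa r_l^{1+\nu}$ on $P_l$. Since $h_l(z_{l+1})=0$,

$$|v_{l+1}-v_l|=|(a_l-a)^\top(z_{l+1}-z_l)|\le\kappa r_l^{1+\nu}.$$

As $M\ge2$, it follows that $H(u)-H(u')\ge(A/2-3\kappa)r_l^{1+\nu}=Dr_l^{1+\nu}$.

*Proof of (c).* By (8), the map $T(u)=u-\nabla H(u)$ sends $P_l$ onto a ball with center $z_l+a-a_l$ and radius at least $\kappa r_l^\nu$. Since $\kappa r_l^\nu\ge\|a-a_l\|+r_l$, we have

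$$T(P_l)\supseteq B(z_l,r_l)\supseteq P_l\cup P_{l+1}.$$

The nested compact sets $\{u:T^j(u)\in P_{l_j}\text{ for }0\le j\le k\}$ are therefore nonempty. Take $u^0$ in their intersection and set $u^k=T^k(u^0)$. □

**Proposition 3.** *Let $m\ge1$ and $\eta>0$. In each of the cases below there is a $C^1$ function $f$, with locally $\nu$-Hölder gradient and superlinear growth, such that for every $p\in[-1,1]^{n+m}$ and all $\beta,\gamma\in(0,1)$, Algorithm 1 has a run with the stated behavior.*

*(i) If $0<\nu<1-2/n$, the sequence $\{x^k\}$ does not converge.*

*(ii) If $0<\nu<1-2/(n+1)$, the sequence $\{y^k\}$ does not converge, and its support changes at every sufficiently late iteration.*

*The starting point of the run depends on $p$. In both cases $f(x,\cdot)$ is a strongly convex quadratic.*

*Proof.* Let $W(x)=\max\{\|x\|^2-25,0\}^2$. This term provides superlinear growth in $x$, and it vanishes near all the iterates constructed below.

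(i) Apply Lemma 7 with $q=n-1$ and $D=37$. This is allowed because $(q-1)/(q+1)=1-2/n$. Write $x=(t,u)\in\mathbb R\times\mathbb R^q$ and set

$$f(x,y)=h(u)+t\,s(u)+W(x)+\|y\|^2 .$$

Write the tilt of $x$ as $(c,\hat a)$, and take the balls associated with $(\hat a,c)$. Up to terms in $y$ alone, $f_p=H(u)+t\,(s(u)-c)$ for $\|x\|\le5$.

Start from $t^0=0$ and $l_0=0$, and define

$$t^{k+1}=t^k-(-1)^{l_k}\sigma_{l_k},\qquad l_{k+1}=\begin{cases}l_k+1&\text{if }(-1)^{l_k}t^{k+1}\le-1,\\ l_k&\text{otherwise.}\end{cases}$$

Since $0<\sigma_l\le3$, we have $|t^k|\le4$, and each of the inequalities $t^k\le-1$ and $t^k\ge1$ holds infinitely often. Take $u^k$ from Lemma 7(c), set $x^k=(t^k,u^k)$, and choose $y^k\in Y_b(x^k)$. Because $\nabla s=0$ on each $P_l$, we have $x^{k+1}=x^k-g^k$.

It remains to check that the unit step passes the Armijo test. Put $l=l_k$. If $l_{k+1}=l$, both points lie in $[-4,4]\times P_l$, where $f_p(\cdot,y^k)$ is concave. The decrease is then at least $\|g^k\|^2$.

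If $l_{k+1}=l+1$, then $|t\,(s(u)-c)|\le12r_l^{1+\nu}$ at both points. By Lemma 7(b), the decrease is at least $13r_l^{1+\nu}$, whereas

$$\|g^k\|^2=\|x^{k+1}-x^k\|^2\le9r_l^{2+2\nu}+4r_l^2\le13r_l^{1+\nu}.$$

Thus the sequence is a run, and $\{t^k\}$ does not converge.

(ii) Put $\theta=\sqrt{2\eta}$, and apply Lemma 7 with $q=n$ and $D=6\theta+22$. Set

$$f(x,y)=h(x)+\tfrac12\|y\|^2-y_1\big(\theta+s(x)\big)+W(x).$$

Take the balls associated with $(a,-b_1)$. Let $x^k\in P_k$ be the points given by Lemma 7(c) for $l_k=k$, and choose $y^k\in Y_b(x^k)$. Then $y_1^k$ minimizes

$$\tfrac12y_1^2-y_1\big(\theta+(-1)^k\sigma_k\big)+\eta\,\mathbf 1_{\{y_1\ne0\}}.$$

Hence $|y_1^k|\le\theta+3$ for all $k$. Moreover, $y_1^k=\theta+\sigma_k$ for even $k$, and $y_1^k=0$ for all large odd $k$.

Since $\nabla s(x^k)=0$, we again have $x^{k+1}=x^k-g^k$. By Lemma 7(a) and (b),

$$f_p(x^k,y^k)-f_p(x^{k+1},y^k)\ge\big(D-6(\theta+3)\big)r_k^{1+\nu}=4r_k^{1+\nu}\ge\|g^k\|^2 .$$

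The unit step is accepted, so the sequence is a run with the stated behavior. □

## 6 Conclusions

For almost every linear tilt, the subsequential guarantee of Lapucci and Sortino improves to convergence of every bounded run, with finite support identification, when the partial gradient in $x$ is locally Hölder with exponent above $1-2/(n+1)$. The $x$ block alone converges for exponents above $1-2/n$. Neither threshold can be lowered. Strictly between them, $\{x^k\}$ converges for almost every tilt, while the support may oscillate forever for a whole cube of tilts.

The results do not cover every individual tilt, and Remark 1 shows that they cannot. We leave open the case of a Hölder exponent exactly equal to a positive threshold, and the convergence of the $x$ block for merely $C^1$ data when $n=2$. We also do not know whether lower exponents suffice if convergence is required only from almost every starting point.

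## References

1. Lu Z, Zhang Y (2013) Sparse approximation via penalty decomposition methods. SIAM J Optim 23(4):2448–2478
2. Lapucci M, Sortino A (2024) On the convergence of inexact alternate minimization in problems with ℓ₀ penalties. Oper Res Forum 5:41
3. Absil PA, Mahony R, Andrews B (2005) Convergence of the iterates of descent methods for analytic cost functions. SIAM J Optim 16(2):531–547
4. Bolte J, Sabach S, Teboulle M (2014) Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math Program 146:459–494
5. Bolte J, Glaudin L, Pauwels E, Serrurier M (2020) A Hölderian backtracking method for min-max and min-min problems. arXiv:2007.08810
6. Kanzow C, Lehmann L (2026) A nonmonotone descent method for optimization problems defined by upper-C² functions over submanifolds. arXiv:2605.26909
7. Drusvyatskiy D, Lewis AS (2011) Generic nondegeneracy in convex optimization. Proc Amer Math Soc 139:2519–2527
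8. Drusvyatskiy D, Ioffe AD, Lewis AS (2016) Generic minimizing behavior in semialgebraic optimization. SIAM J Optim 26(1):513–534
9. Davis D, Drusvyatskiy D, Jiang L (2021) Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832
10. Ostrowski AM (1966) Solution of equations and systems of equations, 2nd edn. Academic Press
11. Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29:341–346
12. Davies RO (1971) Some remarks on the Kakeya problem. Proc Cambridge Philos Soc 69:417–421
13. Córdoba A (1977) The Kakeya maximal function and the spherical summation multipliers. Amer J Math 99:1–22
14. Mulmuley K, Vazirani UV, Vazirani VV (1987) Matching is as easy as matrix inversion. Combinatorica 7:105–113
15. Yomdin Y (1983) The geometry of critical and near-critical values of differentiable mappings. Math Ann 264:495–515
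16. Cortild D, Cartis C (2026) From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282
17. Whitney H (1935) A function not constant on a connected set of critical points. Duke Math J 1:514–517
18. Kaufman R (1979) A singular map of a cube onto a square. J Differential Geom 14:593–594
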